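\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\gep}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\subjclass}[1]{\bigskip\noindent\emph{2020 Mathematics Subject Classification:}\enspace#1}
\newcommand{\keywords}[1]{\noindent\emph{Keywords:}\enspace#1}

\numberwithin{equation}{section}

\begin{document}

\title{Exceptional sets for small time local attainability\\ of a half-space by polynomial control systems}
\author{Claude}
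\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask on which subsets of the boundary of a target small time local attainability, or the pointwise Hamiltonian conditions that imply it, can fail. For finitely many polynomial vector fields and a half-space, the conditions of order at most two fail on a semialgebraic set. At order three the answer is very different. For each $d$ we construct a system of degree six, in a space of larger dimension and with one real parameter, having the following property. Every closed subset of a $d$-dimensional subspace of the boundary is, for some value of the parameter, the set where the conditions of order at most three fail. Every $F_\sigma$ subset is, for some value, the set where attainability fails, and no larger class of sets is possible. We also show that conditions of order at most three at all boundary points imply no prescribed modulus of continuity for the minimum time function, even in fixed dimension and degree. For finitely many analytic fields and an analytic target, conditions of order at most two at all boundary points do imply a local H\"older estimate.
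\end{abstract}

\subjclass{Primary 93B05; Secondary 49L20, 35F21, 32B20.}

\keywords{Control theory, higher order attainability conditions, minimum time function, exceptional sets, H\"older regularity}

\section{Introduction}

Let $\cF$ be a finite family of smooth vector fields in $\R^n$. We study the control system
\begin{equation}\label{eqsystem}
\left\{\begin{array}{l}
\dot x_t=f_t(x_t),\quad f_t\in\cF,\\
x_0=x\in\R^n,
\end{array}\right.
\end{equation}
with target $\cT=\{u\leq0\}$, where $u$ is smooth and $\nabla u\neq0$ on $\{u=0\}$. Let $T(x)$ be the minimum time to reach $\cT$ from $x$. The target is small time locally attainable (STLA) at $x_o\in\partial\cT$ if $T$ is continuous at $x_o$. Two quantitative forms of this property are the pointwise estimate
\begin{equation}\label{eqpoint}
T(x)\leq C|x-x_o|^{1/k}\quad\hbox{for $x$ near }x_o,
\end{equation}
and the stronger estimate
\begin{equation}\label{equnif}
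T(x)\leq C\dist(x,\cT)^{1/k}\quad\hbox{for $x$ near }x_o.
\end{equation}
It is the second one that yields H\"older continuity of $T$, see \cite{bcd}.

Soravia \cite{so} proved (\ref{eqpoint}) when $u$ has a {\it $k$-th order decrease rate} at $x_o$. This is a sign condition on certain higher order Hamiltonians, evaluated at $x_o$ only. Since it is checked point by point, it is natural to ask what the set of points where it fails can look like. Let $\cE_k$ be the set of boundary points where $u$ has no decrease rate of order at most $k$, and let $\cE$ be the set of boundary points where the target is not STLA. Thus $\cE$ is the set where $T$ loses its Dirichlet datum, and
$$\cE\subset\dots\subset\cE_3\subset\cE_2\subset\cE_1.$$
In the examples of \cite{so} these sets are curves, finite sets, or empty. When the data are polynomial, each instance of the condition is a finite system of polynomial equations and inequalities in $x_o$. One might therefore expect semialgebraic exceptional sets. One might also expect a \L ojasiewicz inequality to turn pointwise conditions at all boundary points into (\ref{equnif}), perhaps with a larger $k$.

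We prove that both expectations are correct up to order two and false at order three. Our main result is Theorem \ref{teosets}. For every $d$ it gives a polynomial system of degree at most six, depending on one real parameter, whose fields span $\R^n$ at every point. The target is a half-space whose boundary contains $\R^d$. Given any closed set $K\subset\R^d$ and any $F_\sigma$ set $E\subset K$, there is a value of the parameter for which
$$\cE=E,\qquad \cE_k=K\quad\hbox{for all }k\geq3.$$
The set $\cE$ is always an $F_\sigma$. Hence the theorem characterizes the subsets of $\R^d$ that occur as $\cE$, once the dimension $n$ is allowed to be large. For instance, a half-space may be attainable at all its boundary points except the rational points of a line.

Our second result, Theorem \ref{teomodulus}, concerns the passage from (\ref{eqpoint}) to (\ref{equnif}). This is done in \cite{so} when the constants are uniform, and is left open there in general. For any modulus $\omega$ we find a polynomial system, of fixed dimension and degree, with $\cE_3=\emptyset$ and with $T/\omega(\dist(\cdot,\cT))$ unbounded near a boundary point. The set where (\ref{equnif}) fails can again be any closed subset of $\R^d$. In Theorem \ref{teotame} we show that, for analytic data, these phenomena occur neither at order two nor for symmetric systems.

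In our systems all coordinates but one move with constant velocities, and the last one accumulates a cost. Motions of zero cost carry a vector around a finite network and multiply it by stochastic matrices in an order chosen by the controller. A small gain is available at the end if a linear form of the product is positive. The difficulty is that the controller need not follow these rules: all fields are available everywhere, and the number of switches is arbitrary. The key step is an integral inequality, Proposition \ref{proploop}, which shows that breaking the rules costs more than it gains.

For targets with nonempty interior, first order conditions were characterized by Bardi and Falcone \cite{bf}, and second order necessary conditions are in Bardi, Feleqi and Soravia \cite{bfs}. Higher order sufficient conditions for systems with drift are due to Krastanov and Quincampoix \cite{kq} and to Marigonda and Rigo \cite{mr}. The work closest to our question is \cite{so2}. It observes that a second order condition need not persist at nearby points, and it obtains (\ref{equnif}) under assumptions on the rate at which the first order condition degenerates. For symmetric H\"ormander systems, the singular set of $T$ is studied by Albano, Cannarsa and Scarinci \cite{acs}. It is also known that $T$ need not be subanalytic for polynomial data \cite{abck}. For point targets, which we do not treat, Kawski \cite{ka1} showed that controllability may require unboundedly many switches, and Sontag \cite{son} and Kawski \cite{ka2} proved NP-hardness results. Agrachev \cite{ag} asked whether local controllability of an analytic system forces a power rate, see also \cite{ja}; Theorem \ref{teosets}(iii) shows that the analogue for a half-space fails. A recent survey of the point case is \cite{ma}. We know of no earlier description of the possible exceptional sets. We borrow three ideas from the theory of computation: simulation by piecewise constant velocities \cite{amp}, the reduction of weighted automata to stochastic ones \cite{tu}, and the storage of an infinite table in the digits of a real coefficient \cite{ss}.

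The paper is organized as follows. Section 2 recalls the Hamiltonian conditions and gives the general constraints on $\cE$. Section 3 proves the integral inequality, and Section 4 the two main theorems. Section 5 deals with order two and with symmetric systems. Section 6 contains examples. The Appendix proves the coding lemma that is used to choose the parameter.

\section{Preliminaries and notations: exceptional sets}

Controls in (\ref{eqsystem}) are measurable. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\|\cdot\|$ for the $\ell^1$ norm. The sum of the coordinates of a vector $y$ is its {\it mass} $\ell(y)$. A probability vector has nonnegative coordinates and mass one. A {\it modulus} is a continuous, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. The set $\N$ contains $0$, and the distance from the empty set is $+\infty$.

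Let $H_fu=f\cdot\nabla u$. Given $f_1,\dots,f_m\in\cF$, with repetitions allowed, the {\it balanced trajectory} follows these fields in order, each for a time $t$. By \cite[Section 2]{so} its end point satisfies
$$u(x_{mt})=u(x_0)+\sum_{i=1}^k\frac{t^i}{i!}(H_{f_1}\boxplus\dots\boxplus H_{f_m})^iu(x_0)+o(t^k),$$
where
$$(H_{f_1}\boxplus\dots\boxplus H_{f_m})^i=\sum_{i_1+\dots+i_m=i}\frac{i!}{i_1!\cdots i_m!}\,H_{f_1}^{i_1}\circ\dots\circ H_{f_m}^{i_m}.$$

\begin{defin}[\cite{so}]
The function $u$ has a $k$-th order decrease rate at $x_o$ if, for some $f_1,\dots,f_m\in\cF$, the number $(H_{f_1}\boxplus\dots\boxplus H_{f_m})^iu(x_o)$ is zero for $1\leq i<k$ and negative for $i=k$. Equivalently, the balanced trajectory from $x_o$ satisfies $u(x_{mt})=u(x_o)-ct^k+o(t^k)$ with $c>0$.
\end{defin}

We will use the following result.

\begin{thm}[{\cite[Theorem 3.1]{so}}]\label{teosoravia}
Suppose that $f_1,\dots,f_m$ give a $k$-th order decrease rate at $x_o\in\partial\cT$. Then for every $x$ near $x_o$ there is $t\leq C|x-x_o|^{1/k}$ such that the balanced trajectory of these fields starting at $x$ ends in $\cT$. In particular (\ref{eqpoint}) holds.
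\end{thm}

The sets $\cE_k$ and $\cE$ are as in the Introduction. The next facts are elementary.

\begin{lem}\label{lembasic}
(i) The target is STLA at $x_o\in\partial\cT$ if and only if trajectories starting at $x_o$ enter $\{u<0\}$ in arbitrarily small time.

(ii) The set $\cE$ is an $F_\sigma$, and it contains the interior of $\cE_1$ relative to $\partial\cT$.
\end{lem}
\begin{proof}
(i) A control that steers $x_o$ into $\{u<0\}$ does the same for all nearby points, so the condition is sufficient. Conversely, let $x=x_o+s\nabla u(x_o)$ with $s>0$. Let $x_t,x_t^o$ be the trajectories from $x,x_o$ with the same control. By Gronwall's inequality $x_t-x_t^o=s\nabla u(x_o)+O(st)$. Hence $u(x_t)>u(x^o_t)$ for $s,t$ small, uniformly in the control. If $x_t\in\cT$, then $u(x_t^o)<0$.

(ii) The discontinuity points of $\min\{T,1\}$, like those of any function, form an $F_\sigma$. If $x_o$ is interior to $\cE_1$, then $H_fu\geq0$ on $\partial\cT$ near $x_o$ for all $f\in\cF$. Thus $H_fu\geq-C|u|$ in a neighborhood of $x_o$. A trajectory starting in $\{u>0\}$ cannot reach $\cT$ before it leaves this neighborhood.
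\end{proof}

\begin{rem}
For polynomial data $\cE_1$ is closed and semialgebraic. By (ii), the sets $\cE$ and $\cE_k$ differ from it only inside its relative boundary, which has dimension at most $n-2$. This is why arbitrary sets can only be prescribed in a proper subspace of $\partial\cT$.
\end{rem}

\section{An integral inequality for closed paths in a network}

Fix $p\times p$ matrices $S_1,\dots,S_r$ with nonnegative rational entries and columns of mass one, and a vector $b\in\{-1,0,1\}^p$. For a possibly empty word $w=i_1\dots i_l$ in the letters $1,\dots,r$, let $S_w=S_{i_l}\cdots S_{i_1}$ and $|w|=l$. For a probability vector $\alpha\in\R^p$ define
\begin{equation}\label{eqtheta}
\theta(\alpha)=\sup_w\;8^{-|w|}\,(b\cdot S_w\alpha)^+.
\end{equation}

The network has vertices $P,Q_1,\dots,Q_r,R,O$. A state $y\in\R^N$, $N=(r+2)p+2$, has a block $y^V\in\R^p$ for each vertex $V\neq O$ and a block $y^O\in\R^2$. The edges $e$ and their matrices $M_e$ are
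$$P\to Q_i:\ \tfrac12S_i,\qquad Q_i\to R:\ \tfrac12I,\qquad R\to P:\ \tfrac12I,\qquad
P\to O:\ \frac14\begin{pmatrix}1+b_1&\cdots&1+b_p\\1-b_1&\cdots&1-b_p\end{pmatrix}.$$
Two vertices are joined by at most one edge, whatever its direction, and no edge leaves $O$. The columns of each $M_e$ are nonnegative and have mass $1/2$, so $\|M_e\eta\|\leq\|\eta\|/2$ for all $\eta$. Let $\Delta(\eta)=\eta_1-\eta_2$ for $\eta\in\R^2$. A directed walk $e_1,\dots,e_J$ from $P$ to $O$ consists of cycles $P\to Q_i\to R\to P$, which spell a word $w$, followed by the edge $P\to O$. Therefore
\begin{equation}\label{eqwalk}
\Delta(M_{e_J}\cdots M_{e_1}\alpha)=\tfrac12\,8^{-|w|}\,b\cdot S_w\alpha\leq\theta(\alpha).
\end{equation}

A {\it mode} consists of a constant velocity in $\R^N$ and a seminorm on $\R^N$, called its {\it defect}. There are three kinds of {\it working} modes. Each has defect $\|\Pi y\|$, where $\Pi$ is a coordinate projection.
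\begin{itemize}
\item {\it Transfer} along $e=(U\to V)$, one for each vector $\mathbf e_j$ of the standard basis of $\R^p$. Here $\dot y^U=-\mathbf e_j$, $\dot y^V=M_e\mathbf e_j$, and $\Pi$ deletes the blocks $U$ and $V$.
\item {\it Cancellation}. Here $\dot y^O=-(1,1)$, and $\Pi$ deletes the block $O$.
\item {\it Exit}. Here $\dot y^O=-(1,0)$, and $\Pi$ deletes only the coordinate $y^O_1$. We denote this defect by $D_{\rm ex}$.
\end{itemize}
Blocks that are not mentioned do not move. A {\it free} mode has as velocity a coordinate vector of $\R^N$ or its opposite. It is labelled by a probability vector $\alpha$, which we regard as a state supported in the block $P$, and its defect is
$$D_\alpha(y)=\|y-\ell(y)\alpha\|\leq2\|y\|.$$
Every velocity $v$ satisfies $\|v\|\leq2$ and $\ell(v)\leq1$. Working modes have $\ell(v)<0$, and their defects are $1$-Lipschitz for $\|\cdot\|$.

A {\it path} is a continuous curve $y_t$ that follows finitely many modes one after the other. We write $D_t$ for the defect of the current mode evaluated at $y_t$. We first show that a working path with small defect stays close to a product of matrices, with an error that does not depend on the number of switches.

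\begin{lem}\label{lemshadow}
Let $(y_t)_{t\in[0,\tau]}$ be a path that uses only working modes. Suppose that $D_t\leq\gep$ for all $t$, that $D_\alpha(y_0)\leq\gep$ and that $D_{\rm ex}(y_\tau)\leq\gep$. Then
$$\ell(y_\tau)\leq24\gep+\theta(\alpha)|\ell(y_0)|.$$
\end{lem}
\begin{proof}
We may assume that $\ell(y_\tau)>10\gep$. The mass decreases, so $\|y_t\|\geq\ell(y_t)>10\gep$ for all $t$. Say that $y$ {\it is at} the vertex $V$ if $\sum_{U\neq V}\|y^U\|\leq2\gep$. No $y_t$ is at two different vertices. Moreover $y_0$ is at $P$ and $y_\tau$ is at $O$.

The {\it support} of a transfer is the pair of vertices of its edge. The support of the other two working modes is $\{O\}$. The blocks of $y_t$ outside the current support have total norm at most $\gep$. Let $0=t_0<\dots<t_q=\tau$ divide $[0,\tau]$ into maximal intervals of constant support. At an interior time $t_i$, the blocks outside the intersection of the two adjacent supports have total norm at most $2\gep$. The intersection is therefore not empty. It consists of a single vertex $V_i$, and $y_{t_i}$ is at $V_i$. For the same reason $V_0:=P$ belongs to the first support and $V_q:=O$ to the last. Call $[t_{i-1},t_i]$ a {\it crossing} if $V_{i-1}\neq V_i$. The intervals before, between and after the crossings, possibly of zero length, are the {\it stays}. Each stay begins and ends at the same vertex.

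Consider a crossing $[t',t'']$ with edge $e=(U\to V)$. It cannot go from $V$ to $U$: the decreasing quantity $\ell(y^U_t)$ would pass from at most $2\gep$ to more than $8\gep$. So it goes from $U$ to $V$. Since $y_t^V+M_ey_t^U$ is constant during the crossing,
\begin{equation}\label{eqcross}
\|y^V_{t''}-M_ey^U_{t'}\|=\|y^V_{t'}-M_ey^U_{t''}\|\leq3\gep.
\end{equation}

Consider next a stay at $V$. All supports used during the stay contain $V$. A block $U\neq V$ is thus moved only by transfers along the unique edge that joins $U$ and $V$. They change its mass monotonically, at a rate of at least $1/2$. Between the two ends of the stay, the blocks $U\neq V$ change by at most $4\gep$ in total. Hence transfers are used for a total time of at most $8\gep$, and they change $y^V$ by at most $8\gep$. If $V\neq O$, no other mode is used.

The crossings form a directed walk $e_1,\dots,e_J$ from $P$ to $O$, and only the last stay is at $O$. Let $\eta_0=y_0^P$. Let $\eta_j$ be the block at the head of $e_j$ at the end of the $j$-th crossing. By (\ref{eqcross}) and the bound on stays,
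$$\|\eta_j-M_{e_j}\eta_{j-1}\|\leq3\gep+\tfrac12\,8\gep=7\gep.$$
We have $\|\eta_0-\ell(y_0)\alpha\|\leq\gep$, and each $M_e$ has norm at most $1/2$. By induction,
$$\|\eta_j-\ell(y_0)M_{e_j}\cdots M_{e_1}\alpha\|\leq14\gep.$$
As $\ell(y_0)>0$, (\ref{eqwalk}) gives $\Delta(\eta_J)\leq14\gep+\theta(\alpha)\ell(y_0)$. In the last stay cancellation and exit do not increase $\Delta(y^O)$, and transfers increase it by at most $8\gep$. Finally $\ell(y_\tau)\leq\Delta(y_\tau^O)+2D_{\rm ex}(y_\tau)$, and the conclusion follows.
\end{proof}

We now allow free modes, and replace the uniform bound on the defect by an integral one.

\begin{prop}\label{proploop}
Let $(y_t)_{t\in[0,\tau]}$ be a path with $y_0=y_\tau=0$. Let $\bar\theta\geq0$ be such that all the labels of its free modes satisfy $\theta(\alpha)\leq\bar\theta$. If $X$ is the set of times at which the exit mode is used, then
\begin{equation}\label{eqloop}
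10^{-6}\int_X\|y_t\|^2\,dt\leq\int_0^\tau D_t^2\,dt+\bar\theta^{\,2}\tau^3.
\end{equation}
\end{prop}
\begin{proof}
We will show that
\begin{equation}\label{eqweak}
\big|\{t\in X:\|y_t\|>81s\}\big|\leq152\,\big|\{t:D_t>s\}\big|\qquad\hbox{for all }s>\bar\theta\tau.
\end{equation}
For $s\leq\bar\theta\tau$ the left hand side is at most $\tau$. Multiplying by $2s$ and integrating over $s>0$ then gives (\ref{eqloop}), because $81^2\cdot152<10^6$.

Fix $s>\bar\theta\tau$. Call $t$ {\it good} if $D_t\leq s$, and {\it bad} otherwise. The defect is convex in $t$ on each piece of the path, so both sets are finite unions of intervals. Remove from $(0,\tau)$ the closure of the set of good times at which a free mode is used. What remains is a finite union of open intervals, which contains $X$ up to finitely many points. Let $I=(t_-,t_+)$ be one of its components, let $m_I$ be the measure of the bad times in $I$, and put $\gep=s+2m_I$. At good times of $I$ only working modes are used. The path is closed and has speed at most $2$, so $\|y_t\|\leq\tau$. Hence there is a probability vector $\alpha$ with
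$$D_\alpha(y_{t_-})\leq s,\qquad\theta(\alpha)|\ell(y_{t_-})|\leq s.$$
Indeed we may take one of the labels if $t_->0$, and any $\alpha$ if $t_-=0$.

Let $t\in I\cap X$ be good. Starting from $y_{t_-}$, follow the modes used at the good times of $(t_-,t)$ and skip the bad times. This is a working path, and it differs from $y$ by at most $2m_I$ at corresponding times. Lemma \ref{lemshadow} applies to it and gives
$$\ell(y_t)\leq24\gep+s+2m_I=25\gep.$$
The curve $t\mapsto-y_{\tau-t}$ is also a closed path. It has the same modes and the same defects, in reverse order. The same argument applied to it gives $-\ell(y_t)\leq25\gep$. Therefore
\begin{equation}\label{eqmass}
|\ell(y_t)|\leq25\gep,\qquad\|y_t\|\leq|\ell(y_t)|+2D_{\rm ex}(y_t)\leq27\gep\qquad\hbox{for all good }t\in I\cap X.
\end{equation}

If $m_I\leq s$, then $\|y_t\|\leq81s$ at all good times of $I\cap X$. If $m_I>s$, then $\gep<3m_I$, and by (\ref{eqmass}) the mass drops by at most $150m_I$ between any two good times of $I\cap X$. In $I$ the mass increases only at bad times, at a rate of at most one, and on $X$ it decreases at rate one. Hence the good times of $I\cap X$ have measure at most $151m_I$. Summing over $I$ and adding the bad times of $X$, we obtain (\ref{eqweak}).
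\end{proof}

\section{Exceptional sets of third order conditions}

\subsection{The control system}

We keep the data of Section 3. Let $d\geq1$, and write $\xi=(\lambda,\mu)\in\R^d\times\R$. Let $A(\xi)\in\R^p$ be a polynomial map of degree at most two, with nonnegative components and $\ell(A)\geq1$. We regard $A$ as supported in the block $P$, and put
$$\alpha(\xi)=A(\xi)/\ell(A(\xi)),\qquad\vartheta(\xi)=\theta(\alpha(\xi)).$$
The state is $x=(\lambda,\mu,y,z)\in\R^d\times\R\times\R^N\times\R=\R^n$, and the target is defined by
$$u(x)=z+|y|^2+\mu^2.$$
The family $\cF$ consists of the following fields.
\begin{itemize}
\item[(F1)] For each working mode, with velocity $v$ and projection $\Pi$, the field $v\cdot\partial_y+q(y)\partial_z$. Here $q=N|\Pi y|^2$ for transfers and cancellation, and $q=N|\Pi y|^2-10^{-6}|y|^2$ for the exit.
\item[(F2)] $\partial_{y^P_j}+N\,\big|\ell(A(\xi))y-\ell(y)A(\xi)\big|^2\,\partial_z$, for $j=1,\dots,p$.
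\item[(F3)] $\pm\partial_{y_i}+4N|y|^2\partial_z$, for $i=1,\dots,N$.
\item[(F4)] $\pm\partial_\mu$, the field $(1-9N^3|y|^2)\partial_z$, and $\pm\partial_{\lambda_i}+\partial_z$ for $i=1,\dots,d$.
\end{itemize}
These fields have degree at most six, do not depend on $z$, and span $\R^n$ at every point. Taking $u$ instead of $z$ as the last coordinate preserves these properties and turns $\cT$ into a half-space. Our theorems refer to those coordinates, in which $\dist(x,\cT)=u(x)^+$, but we compute with $z$. We identify $\lambda\in\R^d$ with the point $(\lambda,0,0,0)\in\partial\cT$, and set $t_o=1/(6N^{3/2})$.

\begin{prop}\label{propsystem}
The system (F1)--(F4) has the following properties.
\begin{itemize}
\item[(i)] At every point of $\partial\cT\setminus\R^d$, $u$ has a first order decrease rate.
\item[(ii)] If $\vartheta(\lambda,0)>0$, then $u$ has a third order decrease rate at $\lambda$, and (\ref{equnif}) holds there with $k=3$.
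\item[(iii)] If $\vartheta(\lambda,\mu_j)>0$ for some sequence $\mu_j\to0$, then $\cT$ is STLA at $\lambda$.
\item[(iv)] Let $h\geq\vartheta$ be continuous and satisfy $|h(\lambda,\mu)-h(\lambda',\mu)|\leq\|\lambda-\lambda'\|$. Then every trajectory starting at $(\lambda,0,0,z)$ satisfies
\begin{equation}\label{eqlower}
u(x_t)\geq z-54\,t^3\max_{|\mu|\leq t}h(\lambda,\mu)^2,\qquad0\leq t\leq t_o.
\end{equation}
\end{itemize}
\end{prop}
\begin{proof}
(i) If $\mu\neq0$, use $\partial_\mu$ or $-\partial_\mu$. If $0<|y|<1/(2N^{3/2})$, a field $f$ in (F3) gives $H_fu\leq-2|y|/\sqrt N+4N|y|^2<0$. For larger $|y|$ use $(1-9N^3|y|^2)\partial_z$.

For (ii) and (iii) we first prove a claim. {\it If $\vartheta(\xi)>0$, there are $c>0$ and fields $f_1,\dots,f_m$ in (F1), (F2) whose balanced trajectory leads from $(\xi,0,z)$ to $(\xi,0,z-ct^3)$ for every $t>0$.} Call the increment of $z$ the cost. Let $\alpha=\alpha(\xi)$, and choose $w$ with $b\cdot S_w\alpha>0$. Using (F2), move $y$ from $0$ to $\alpha$ along a staircase close to the segment $[0,\alpha]$. This takes time one. The cost is as small as we wish, since $\dot z$ vanishes on the segment. Next follow the walk from $P$ to $O$ that spells $w$. On each edge use the transfers to empty, one at a time, the coordinates of the tail block, which are nonnegative. This has zero cost, and by (\ref{eqwalk}) it ends with $y^O=(c_1,c_2)$, where $c_1>c_2\geq0$, and with all other blocks zero. Now cancel for a time $c_2$ and exit for a time $c_1-c_2$. We return to $y=0$ at the cost $-10^{-6}(c_1-c_2)^3/3$. For a fine enough staircase the total cost is negative.

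Discard the pieces of zero duration. The cost is a homogeneous cubic polynomial in the remaining durations. The requirement that $y$ returns to $0$ is a homogeneous linear system in the durations, with rational coefficients, and its rational solutions are dense in the real ones. We may therefore take the durations to be positive integers. Repeating each field accordingly proves the claim. The cost is also continuous in $\xi$, so the same fields have cost at most $-ct^3/2$ for all nearby values of $\xi$.

(ii) The claim gives the decrease rate. To prove (\ref{equnif}), let $x$ be close to $\lambda$ with $u(x)=\delta>0$. Let $a$ be the largest absolute value of the coordinates of $(y,\mu)$; we may assume that $4N^2a\leq1$. With (F3) and $\pm\partial_\mu$ we can move any of these coordinates towards zero at unit speed, with $\dot z\leq4N^2a^2$. If $a\geq2\sqrt\delta$, move the largest one for a time $\sqrt\delta$. Then $u$ changes by at most $-2a\sqrt\delta+\delta+a\sqrt\delta\leq-\delta$, and we reach $\cT$. If $a<2\sqrt\delta$, bring $(y,\mu)$ to zero in a time $O(\sqrt\delta)$. At that moment $u=z\leq\delta+O(\delta^{3/2})$, and the fields of the claim reach $\cT$ in a further time $O(\delta^{1/3})$.

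(iii) Move $\mu$ from $0$ to $\mu_j$, apply the claim with $t$ small, and move $\mu$ back to $0$. This enters $\{u<0\}$ in arbitrarily small time, so Lemma \ref{lembasic}(i) applies.

(iv) By uniform approximation it is enough to consider piecewise constant controls. Let $h_t=\max_{|\mu|\leq t}h(\lambda,\mu)$, and let $t'\leq t$ be the time spent on the fields $\pm\partial_{\lambda_i}+\partial_z$. For $s\leq t$ we have $\|\lambda_s-\lambda\|\leq t'$ and $|\mu_s|\leq t$. Hence $\vartheta(\xi_s)\leq\bar\theta:=h_t+t'$. Also $|y_s|\leq\|y_s\|\leq2t_o$, so $1-9N^3|y_s|^2\geq0$. Thus the fields (F4) increase $z$ by at least $t'$ in total, and they do not move $y$.

Delete the intervals where (F4) is used. Then $y$ becomes a path in the sense of Section 3, if we regard each piece of type (F2) or (F3) as a free mode labelled by the current value of $\alpha(\xi)$. This value is constant on the piece. Since $|\cdot|^2\leq\|\cdot\|^2\leq N|\cdot|^2$ and $\ell(A)\geq1$, along this path
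$$\dot z\geq D_s^2-10^{-6}\|y_s\|^2\,\mathbf 1_X(s).$$
Close the path by bringing the coordinates of $y_t$ to zero one at a time, with free modes labelled by $\alpha(\lambda,0)$. This takes a time $\|y_t\|\leq2t$, and it adds to $\int D_s^2\,ds$ at most
$$\tfrac43\|y_t\|^3\leq\tfrac83\,tN|y_t|^2\leq|y_t|^2.$$
The closed path lasts at most $3t$. By Proposition \ref{proploop},
$$z_t-z\geq t'-|y_t|^2-27t^3(h_t+t')^2\geq-|y_t|^2-54t^3h_t^2,$$
where we used $54t^3t'\leq1$. This proves (\ref{eqlower}).
\end{proof}

\subsection{Prescribing the exceptional sets}

We now take the data $S_i$, $b$ and $A=A(\xi,\rho)$ from Lemma \ref{lemcode} in the Appendix. They depend only on $d$, except that $A$ is also a polynomial in a real parameter $\rho$. By that lemma, for every continuous $h:\R^{d+1}\to[0,\infty)$ there is $\rho\in[0,1]$ such that
\begin{equation}\label{eqcode}
\vartheta\leq h,\qquad\{\vartheta>0\}=\{h>0\}.
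\end{equation}

Given a modulus $\omega$, we also need a nondecreasing $1$-Lipschitz function $\psi$ on $[0,\infty)$ such that
\begin{equation}\label{eqpsi}
\psi(0)=0,\qquad\psi(t)>0\ \hbox{ and }\ \omega(\psi(t))\leq t^2\quad\hbox{for }0<t\leq1.
\end{equation}
One such function is $\psi(t)=\int_0^t\max\{a\in[0,1]:\omega(a)\leq s^2\}\,ds$.

\begin{thm}\label{teosets}
For every $d\geq1$ there are $n$ and a finite family $\cF_\rho$ of vector fields in $\R^n$ with the following properties. The fields are polynomial in $(x,\rho)\in\R^n\times\R$, have degree at most six in $x$, and span $\R^n$ at every point. Let $u(x)=x_n$, and identify $\R^d$ with $\R^d\times\{0\}\subset\partial\cT$. For every closed set $K\subset\R^d$, every $F_\sigma$ set $E\subset K$ and every modulus $\omega$, there is $\rho\in[0,1]$ such that:
\begin{itemize}
\item[(i)] $\cE=E$;
\item[(ii)] $\cE_1=\cE_2=\R^d$, and $\cE_k=K$ for all $k\geq3$;
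\item[(iii)] $\displaystyle\limsup_{x\to x_o}\frac{T(x)}{\omega(|x-x_o|)}=+\infty$ at every $x_o\in K$.
\end{itemize}
\end{thm}
\begin{proof}
Let $\cF_\rho$ be the family (F1)--(F4). By enlarging $\omega$ we may assume that $\omega(s)\geq\sum_{k\geq1}2^{-k}s^{1/k}$. Write $E=\bigcup_{j\geq1}E_j$ with $E_j$ closed. The set
$$Z=(K\times\{0\})\cup\bigcup_{j\geq1}\big(E_j\times[-1/j,1/j]\big)$$
is closed, because $E_j\subset K$ for all $j$. Define
$$h(\lambda,\mu)=\min\big\{1,\ \dist((\lambda,\mu),Z),\ \dist(\lambda,K)+\psi(|\mu|)\big\},$$
and choose $\rho$ so that (\ref{eqcode}) holds. We apply Proposition \ref{propsystem}.

By its part (i), $\cE_1\subset\R^d$. By (\ref{eqlower}), trajectories starting in $\R^d$ satisfy $u(x_t)\geq-54t^3$ for $t\leq t_o$. Hence $\cE_1=\cE_2=\R^d$. If $\lambda\notin K$, then $h(\lambda,0)>0$, so $\lambda\notin\cE_3$. If $\lambda\in K\setminus E$, then $h(\lambda,\mu)>0$ for all $\mu\neq0$, so $\lambda\notin\cE$. If $\lambda\in E_j$, then $h(\lambda,\mu)=0$ for $|\mu|\leq1/j$. In this case (\ref{eqlower}) gives $T(\lambda,0,0,z)\geq\min\{t_o,1/j\}$ for every $z>0$, so $\lambda\in\cE$. We have proved (i), and that $\cE_3\subset K$.

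Now let $\lambda\in K$ and $0<t\leq t_o$, and start at $x=(\lambda,0,0,\psi(t))$. By (\ref{eqlower}), up to time $t$ every trajectory satisfies
$$u\geq\psi(t)-54t^3\psi(t)^2>0.$$
Thus $T(x)\geq t$, while $\omega(|x-\lambda|)\leq t^2$ by (\ref{eqpsi}). This proves (iii). By our choice of $\omega$, (\ref{eqpoint}) fails at $\lambda$ for every $k$. Theorem \ref{teosoravia} then gives $K\subset\cE_k$ for every $k$, which completes (ii).
\end{proof}

\subsection{Pointwise and uniform estimates}

One more vector field empties the set $\cE_3$ and still preserves the slow behaviour of $T$.

\begin{thm}\label{teomodulus}
For every $d\geq1$ there are $n$ and a finite family $\cF'_\rho$ of vector fields in $\R^n$ with the following properties. The fields are polynomial in $(x,\rho)$, have degree at most six in $x$, and span $\R^n$ at every point. Let $u(x)=x_n$. For every closed set $K\subset\R^d\subset\partial\cT$ and every modulus $\omega$, there is $\rho\in[0,1]$ such that:
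\begin{itemize}
\item[(i)] $\cE_3=\emptyset$, so that (\ref{eqpoint}) holds with $k=3$ at every $x_o\in\partial\cT$;
\item[(ii)] (\ref{equnif}) holds with $k=3$ at every $x_o\in\partial\cT\setminus K$;
\item[(iii)] $\displaystyle\limsup_{x\to x_o,\;x\notin\cT}\frac{T(x)}{\omega(\dist(x,\cT))}=+\infty$ at every $x_o\in K$.
\end{itemize}
\end{thm}
\begin{proof}
Take the system (F1)--(F4) with $d+1$ in place of $d$, and write $\lambda=(\lambda',\nu)\in\R^d\times\R$. The subspace $\R^d$ of the statement corresponds to $\nu=0$. Add the field
\begin{equation}\label{eqextra}
g=(\nu^2-\mu^2)\,\partial_z.
\end{equation}
Choose $\rho$ so that (\ref{eqcode}) holds for
$$h(\lambda,\mu)=\min\{1,\ \dist(\lambda',K)+\psi(|\nu|)\}.$$
At a boundary point outside $K$, either part (i) or part (ii) of Proposition \ref{propsystem} applies. In the first case a single field is transversal and points inward, which gives (\ref{equnif}) with $k=1$. This proves (ii), and that $\cE_3\subset K$. At a point of $K$ the balanced trajectory of $\partial_\mu,g,-\partial_\mu$ ends with $u=-t^3$. This proves (i).

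Let $\lambda'\in K$ and $0<t\leq t_o$. Start at $x=(\lambda,0,0,\psi(2t))$ with $\lambda=(\lambda',2t)$. Up to time $t$ every trajectory satisfies $\nu\geq t\geq|\mu|$, so the field $g$ can only increase $z$. No field depends on $z$, and therefore (\ref{eqlower}) remains valid up to time $t$. As before we get $T(x)\geq t$, whereas $\omega(\dist(x,\cT))=\omega(\psi(2t))\leq4t^2$. Letting $t\to0$ proves (iii).
\end{proof}

\begin{rem}(Convex and affine systems.)
Both theorems remain true for the convex hull of the fields. They also hold for the affine system $\dot x=\sum_{i=1}^ma_if_i(x)$, $a\in[0,1]^m$, where $f_1,\dots,f_m$ are all the fields of the family. Indeed the original fields are still available. Conversely, a new trajectory of duration $t$ is, after a change of time, a uniform limit of old trajectories of duration at most $mt$. The lower bounds on $T$ that we derived from (\ref{eqlower}) thus change at most by the factor $m$.
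\end{rem}

\begin{rem}(Targets of higher codimension.)
Add coordinates $\zeta\in\R^l$, $l\geq0$, and the fields $\pm\partial_{\zeta_i}$. Take as target the subspace $\{u=0,\ \zeta=0\}$. The new minimum time equals $T+\|\zeta\|$ where $u>0$. It is at most $|u|+\|\zeta\|$ elsewhere, because $\partial_{\lambda_1}+\partial_z$ increases $u$ at unit rate. The statements above on attainability and on the estimates therefore hold for targets of any positive codimension. In particular, for manifolds as well, the uniformity of constants that is assumed in \cite[Section 4.2]{so} to pass from (\ref{eqpoint}) to (\ref{equnif}) cannot be dropped.
\end{rem}

\section{Second order conditions and symmetric systems}

In this section $\cF$ is finite, and its fields and $u$ are real analytic. Let $T_m\geq T$ be the minimum time over piecewise constant controls with at most $m$ pieces. We use two standard facts about globally subanalytic sets, see \cite{vdd}. They are stable under Boolean operations and projections, and hence under first order definitions. Moreover, a globally subanalytic function $\phi(s)$ that tends to zero as $s\to0^+$ is $O(s^\gamma)$ for some $\gamma>0$.

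\begin{lem}\label{lemloj}
Let $m\geq1$. For every closed ball $B$ and all small $\sigma>0$, the function $\min\{T_m,\sigma\}$ is globally subanalytic on $B$. If $T_m$ is continuous at all points of $\partial\cT$ in a neighborhood of $x_o\in\partial\cT$, then (\ref{equnif}) holds at $x_o$ for some $k$.
\end{lem}
\begin{proof}
There are finitely many functions $(x,s_1,\dots,s_m)\mapsto u(e^{s_mf_m}\circ\dots\circ e^{s_1f_1}(x))$ with $f_i\in\cF$. For small $\sigma$ they are analytic near $B\times[0,\sigma]^m$, and $\min\{T_m,\sigma\}$ is first order definable from them. For the second statement take $B$ small and centered at $x_o$, and let
$$\phi(s)=\sup\big\{\min\{T_m(x),\sigma\}:\ x\in B,\ u(x)\leq s\big\}.$$
By the assumption and the compactness of $B$, $\phi(s)\to0$ as $s\to0^+$. Hence $\phi(s)=O(s^\gamma)$. We conclude because $u\leq C\dist(\cdot,\cT)$ in $B$.
\end{proof}

\begin{thm}\label{teotame}
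Let $\cF$ be a finite family of real analytic fields, and let $u$ be real analytic with $\nabla u\neq0$ on $\{u=0\}$.
\begin{itemize}
\item[(i)] The set $\cE_2$ is semianalytic, and it is semialgebraic if the data are polynomial. At every $x_o\in\partial\cT\setminus\overline{\cE_2}$, (\ref{equnif}) holds for some $k$.
\item[(ii)] If $\cF=-\cF$, then $\cE$ is subanalytic. At every $x_o\in\partial\cT\setminus\overline{\cE}$, (\ref{equnif}) holds for some $k$.
\end{itemize}
\end{thm}
\begin{proof}
(i) Let $\bar x\in\cE_1$, so that $H_fu(\bar x)\geq0$ for all $f\in\cF$. A second order decrease rate at $\bar x$ can only involve fields with $H_fu(\bar x)=0$. If we follow such fields $f_1,\dots,f_m$ for the times $s_1t,\dots,s_mt$, the final value of $u$ is $\frac12J(s)t^2+o(t^2)$, where
$$J(s)=\sum_is_i^2\,H_{f_i}\circ H_{f_i}u(\bar x)+2\sum_{i<j}s_is_j\,H_{f_i}\circ H_{f_j}u(\bar x).$$
By homogeneity and rational approximation, $\bar x\notin\cE_2$ if and only if $J(s)<0$ for some such fields and some real $s_i\geq0$.

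We now merge repeated fields, as Haim-Kislev \cite{hk} does for closed characteristics of polytopes. If $f_i=f_j$ with $i<j$, the terms of $J$ of degree two in $(s_i,s_j)$ depend only on $s_i+s_j$. So $J$ is affine on the segment where $s_i+s_j$ and the other durations are fixed. It is therefore still negative at an end point, where one piece disappears. By iterating, we may assume that $f_1,\dots,f_m$ are distinct.

Only finitely many sequences of fields remain. By the Tarski--Seidenberg theorem, membership of $\bar x\in\partial\cT$ in $\cE_2$ is a semialgebraic condition on the numbers $H_fu(\bar x)$ and $H_f\circ H_gu(\bar x)$, $f,g\in\cF$. This proves the first statement. The argument also shows that, outside $\cE_2$, a decrease rate is given by a balanced trajectory with at most $\#\cF$ constant pieces. By Theorem \ref{teosoravia}, $T_{\#\cF}$ is continuous at each point of $\partial\cT\setminus\cE_2$, and Lemma \ref{lemloj} applies.

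(ii) We show that $T_{2n}$ is continuous at every $\bar x\in\partial\cT\setminus\cE$. By Nagano's theorem, the orbit $\mathcal O$ of $\bar x$ is an immersed manifold on which $\cF$ is bracket generating. Let $l=\dim\mathcal O$ and $\gep>0$. Krener's construction provides $f_1,\dots,f_l\in\cF$ and positive times $\bar s_i$, with sum less than $\gep$, such that $s\mapsto e^{s_lf_l}\circ\dots\circ e^{s_1f_1}(\bar x)$ has rank $l$ at $\bar s$. For both results see \cite[Chapters 5 and 8]{as}. Compose this map with the flows of $-f_l,\dots,-f_1$ for the fixed times $\bar s_l,\dots,\bar s_1$. We see that a neighborhood of $\bar x$ in $\mathcal O$ is reached with at most $2n$ pieces in a time less than $2\gep$. All sufficiently short trajectories from $\bar x$ stay in this neighborhood, so by Lemma \ref{lembasic}(i) it meets $\{u<0\}$. Hence $T_{2n}\leq2\gep$ near $\bar x$.

It follows that $\cE$ is the set of boundary points where $T_{2n}$ is discontinuous. Both statements now follow from Lemma \ref{lemloj}.
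\end{proof}

\section{Examples}

\begin{exa}(The rational points of a line.)
Take $d=1$, $K=\R$ and $E=\mathbb Q$ in Theorem \ref{teosets}. The half-space is STLA at every boundary point except the rational points of a line. By Lemma \ref{lembasic}(ii), no smooth system does the same with the irrational points. Translating the base point along the line gives a polynomial curve in a finite dimensional space of systems. Thus STLA at the origin is not a semialgebraic property of the coefficients, and it is not definable in any o-minimal structure.
\end{exa}

\begin{exa}(A Cantor set.)
Let $K=E\subset\R$ be a Cantor set. Then $\cE=\cE_3$, so for this system the conditions of order at most three are necessary and sufficient at every boundary point. However, the number of switches they require is unbounded. To see this, fix a sequence of fields. The boundary points where some real durations $s_it$ give $u=-ct^k+o(t^k)$, with $c>0$ and $k\leq3$, form a semialgebraic set. It is disjoint from $\cE$ by Lemma \ref{lembasic}(i). No finite union of such sets equals $\partial\cT\setminus K$.
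\end{exa}

\begin{exa}(An explicit system in $\R^{17}$.)
To lose H\"older continuity we do not need the Appendix. In Section 4.1 take $d=r=1$, $p=4$ and
$$S_1=\frac12\begin{pmatrix}1&0&0&0\\1&1&0&0\\0&0&1&0\\0&1&1&2\end{pmatrix},\qquad b=(0,1,-1,0),\qquad A=(\lambda^2,0,1,0).$$
Then $b\cdot S_1^jA=2^{-j}(j\lambda^2-1)$, so $\vartheta=0$ for $\lambda=0$, and for $\lambda\neq0$
$$0<\vartheta\leq\sup_{j>\lambda^{-2}}j\,16^{-j}\leq h(\lambda):=8^{-1/\lambda^2}.$$
With $h(0)=0$, the function $h$ is $1$-Lipschitz. Add the field (\ref{eqextra}) with $\nu=\lambda$. We obtain a system in $\R^{17}$ with rational coefficients. The proof of Theorem \ref{teomodulus} shows that $\cE_3=\emptyset$ and that
$$T\big(2t,0,0,8^{-1/(4t^2)}\big)\geq t,\qquad0<t\leq t_o.$$
So $T$ is not H\"older continuous, with any exponent, in any neighborhood of the origin.
\end{exa}

\begin{exa}(The exponent at order two.)
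The integer $k$ in Theorem \ref{teotame}(i) can be arbitrarily large. In $\R^3$ take $u=x_3$ and
$$f_1=\partial_2+(x_1^2-x_2)\partial_3,\qquad f_2=-(x_1^2+x_2^2)^j\partial_3.$$
At the origin $f_1$ gives a second order decrease rate. At all other boundary points $f_2$ gives a first order one. Start at $(a,0,2^ja^{2j+2})$ with $0<a<1$. Up to time $a^2$ we have $0\leq x_2\leq a^2$, and hence $\dot x_3\geq-2^ja^{2j}$. Thus $T\geq a^2$ at this point, and (\ref{equnif}) requires $k\geq j+1$ at the origin.
\end{exa}

\section{Appendix: coding a function in one real number}

We prove the lemma that gives (\ref{eqcode}). The digits of $\rho$ list balls on which $h$ is bounded below, and a word $w$ selects a ball and reads the corresponding digit. The last step of the proof is a version of Turakainen's normalization \cite{tu}.

\begin{lem}\label{lemcode}
For every $q\geq1$ there are data $S_1,\dots,S_r,b$ as in Section 3 and a polynomial map $A:\R^q\times\R\to\R^p$ of degree at most two, with nonnegative components and $\ell(A)\geq1$, such that the following holds. For every continuous $h:\R^q\to[0,\infty)$ there is $\rho\in[0,1]$ for which
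$$\vartheta(\xi)=\theta\big(A(\xi,\rho)/\ell(A(\xi,\rho))\big)$$
satisfies $\vartheta\leq h$ and $\{\vartheta>0\}=\{h>0\}$.
\end{lem}
\begin{proof}
To $\beta=(m,c',c'')\in\N\times\N^q\times\N^q$ associate the open ball
$$B_\beta=\{\xi\in\R^q:|(m+1)\xi-c'+c''|^2<q\}.$$
Fix an injective polynomial $\pi:\N^{2q+1}\to\N\setminus\{0\}$. One is obtained by iterating the injective map $(a,a')\mapsto(a+a')^2+a+1$. Let $r=2q+3$, and for $\mathbf n=(j,l,\beta)\in\N^r$ define
$$G(\mathbf n)=1-(j-\pi(\beta))^2-4\,(4^j\rho-4l-1)^2-\frac1q\,|(m+1)\xi-c'+c''|^2.$$

{\it Choice of $\rho$.} Given $h$, let
$$J=\{\pi(\beta):\ h\geq8^{-\pi(\beta)}\hbox{ on }B_\beta\},\qquad\rho=\sum_{j\in J}4^{-j}.$$
For $j\geq1$ we have $4^j\rho=4l_j+\mathbf 1_J(j)+s_j$, with $l_j\in\N$ and $0\leq s_j\leq1/3$.

Suppose that $G(\mathbf n)>0$. Then $j=\pi(\beta)$, $\xi\in B_\beta$ and $|4^j\rho-4l-1|<1/2$. The last inequality forces the integer $4(l_j-l)+\mathbf 1_J(j)-1$ to vanish, so $j\in J$. As $\pi$ is injective, we get $h(\xi)\geq8^{-j}$. Since $G\leq1$ and $j\leq\|\mathbf n\|$, this shows that
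\begin{equation}\label{eqG}
8^{-\|\mathbf n\|}\,G(\mathbf n)^+\leq h(\xi)\qquad\hbox{for all }\mathbf n\in\N^r.
\end{equation}
Conversely, suppose that $h(\xi)>0$. For each $m$ choose $c',c''$ so that $c'-c''$ is a point of $\mathbb Z^q$ nearest to $(m+1)\xi$. As $m\to\infty$ the balls $B_\beta$ shrink to $\xi$, and $\pi(\beta)\to\infty$ by injectivity. Hence $j=\pi(\beta)\in J$ for large $m$. With $l=l_j$ we obtain $G(\mathbf n)\geq1-\frac49-\frac14>0$.

{\it Choice of the matrices.} Consider the space of functions on $\N^r$ with basis $4^{ij}\,\mathbf n^{\gamma}$. Here $i\in\{0,1,2\}$, $j$ is the first coordinate of $\mathbf n$, and $\mathbf n^\gamma$ runs over the monomials of degree at most $2\deg\pi$. The function $G$ belongs to this space, and its coordinate vector $\mathbf g(\xi,\rho)$ is a polynomial of degree at most two. The unit shifts in the $r$ variables act on the space by matrices $\Sigma_1,\dots,\Sigma_r$ with nonnegative integer entries. Evaluation at $\mathbf n=0$ is the scalar product with a vector $b_0$ of zeros and ones. If $\mathbf n(w)$ counts the occurrences of each letter in the word $w$, then
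$$G(\mathbf n(w))=b_0\cdot\Sigma_w\,\mathbf g.$$
Let $\mathbf g^-$ have all its components equal to $C(1+|\xi|^2+\rho^2)$, where $C\geq1$ is so large that $\mathbf g^+=\mathbf g+\mathbf g^-$ is nonnegative for all $(\xi,\rho)$. Let the integer $\kappa\geq1$ bound the masses of the columns of all the $\Sigma_i$. Define
$$A=(\mathbf g^+,\mathbf g^-,0),\qquad b=(b_0,-b_0,0),\qquad
S_i=\begin{pmatrix}\Sigma_i/\kappa&0&0\\0&\Sigma_i/\kappa&0\\ \ast&\ast&1\end{pmatrix},$$
where the last row is chosen so that every column has mass one. These data do not depend on $h$. We have $b\cdot S_wA=\kappa^{-|w|}G(\mathbf n(w))$, and so by (\ref{eqtheta})
$$\vartheta(\xi)=\frac1{\ell(A)}\,\sup_{\mathbf n\in\N^r}\,(8\kappa)^{-\|\mathbf n\|}\,G(\mathbf n)^+.$$
Thus $\vartheta\leq h$ by (\ref{eqG}). Moreover $\vartheta(\xi)>0$ whenever $h(\xi)>0$, because $G$ then takes a positive value.
\end{proof}

\end{document}
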